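# A Sharp Threshold for the Schwarz Criterion with Zero-Residual Degrees of Freedom in Varying Coefficient Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of zero residuals is a standard measure of the dimension of a penalized quantile regression fit. In varying coefficient models with a group penalty, the Schwarz criterion based on it has been reported to select variables consistently. In this paper, we determine when this is true. For the one-step group SCAD estimator with $b$ knot intervals, we show that the smallest charge per zero residual that excludes irrelevant covariates is asymptotically $\tau(1-\tau)\log(n/b)/\{2f(0)\}$, where $\tau$ is the quantile level and $f$ is the error density. For coefficients of smoothness $r$ and the optimal number of knots, the Schwarz criterion therefore has a phase transition at $f(0)E\rho(e)/\{\tau(1-\tau)\}=2r/(2r+1)$, where $E\rho(e)$ is the mean check loss of the error. Above this value it is consistent. Below it, its minimizer over the penalty levels that leave relevant coefficients unshrunk overfits with probability tending to one. Normal errors lie below the threshold at every quantile level. Finally, we give a rescaled criterion that is consistent without moment conditions.

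## 1 Introduction

Varying coefficient (VC) models allow the effect of a covariate on a conditional quantile to change with an index such as age. Kim [9] studied their estimation by splines. Noh, Chung and Van Keilegom [19] added a one-step group SCAD penalty, and showed that the relevant covariates are identified when the penalty parameter $\lambda$ follows a suitable deterministic sequence.

In practice, $\lambda$ is chosen from the data. The rule in [19] minimizes the Schwarz-type information criterion (SIC) of Koenker et al. [13], in which the dimension of a fit is its number of zero residuals. Li et al. [16] and Li and Zhu [17] supported this count by identifying it with the divergence of the fit, for kernel and $\ell_1$ penalties. That identity concerns a fixed $\lambda$. It does not describe the count at a value of $\lambda$ that is chosen to make it small.

Section 3.2 of [19] states that this rule is selection consistent, citing a technical report that we have not seen. To our knowledge, the published consistency theorems charge instead for the number of selected parameters; see Lee et al. [15], Zheng et al. [21] and Honda et al. [7]. The distinction matters for a group penalty. A covariate that has just entered the model brings a growing number of parameters, but it may bring only one zero residual.

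We show that the statement is false in general, and we find the exact boundary. Our main result identifies the minimal penalty per zero residual, a term that we borrow from Birgé and Massart [2]. This penalty is of order $\log n$, which is also the order that Schwarz's criterion charges. Consistency is therefore decided by a constant that depends on the shape of the error distribution. For normal errors, Schwarz's charge is too small.

The cause is the rapid fluctuation of the count along the regularization path. Put $w=\tau(1-\tau)/f(0)$. If an irrelevant covariate lowers the check loss by $wm$, it typically adds about $m$ zero residuals, but with probability about $e^{-m}$ it adds almost none. The path offers about $(n/b)^{1/2}$ nearly independent chances for this to happen, and minimizing SIC exploits them. Our proof makes this calculation rigorous in both directions.

The paper proceeds as follows. Section 2 recalls the estimator, and Section 3 defines the criteria. Section 4 states the results, and Section 5 evaluates the threshold for common error distributions. The proofs are in the Appendix.

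## 2 Methodology

### 2.1 Varying coefficient model

Let $(Y_i,U_i,\mathbf X_i)$, $i=1,\dots,n$, be i.i.d., with $U_i\in[0,1]$, $X_i^{(0)}\equiv1$ and
$$Y_i=\sum_{k=0}^pX_i^{(k)}\alpha_k(U_i)+e_i .$$
The error $e_i$ is independent of $(U_i,\mathbf X_i)$ and has $\tau$th quantile zero. The functions $\alpha_1,\dots,\alpha_s$ are nonzero and $\alpha_{s+1},\dots,\alpha_p$ vanish, where $0\le s<p$ are fixed. Covariates with $k>s$ are called irrelevant.

### 2.2 The one-step group SCAD estimator

Each coefficient is fitted by a spline of degree $d\ge1$ with simple knots and $b$ knot intervals of equal length, so that there are $q=b+d$ B-splines. Let $\rho(t)=t(\tau-I(t<0))$, and let $l_0$ be the sum of $\rho$ over the residuals of a fit. Write $\tilde\alpha$ for a minimizer of $l_0$ and $\|\cdot\|$ for the $L_2$-norm. The estimator $\hat\alpha_\lambda$ of [19, (2.5)] minimizes
$$2l_0(\alpha)+n\sum_{k=1}^p\nu_k(\lambda)\|\alpha_k\|,\qquad \nu_k(\lambda)=\min\Big\{\lambda,\frac{(a\lambda-\|\tilde\alpha_k\|)_+}{a-1}\Big\},\tag{2.1}$$
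where $a>2$. Our proofs are unchanged if $\|\cdot\|$ is replaced by $b^{-1/2}$ times the Euclidean norm of the B-spline coefficients.

When (2.1) has several minimizers, $\hat\alpha_\lambda$ may be any extreme point of the solution set. Its number of zero residuals is denoted by $edf(\lambda)$. An *oracle fit* is an extreme minimizer of $l_0$ in the model with covariates $0,\dots,s$. Its loss is denoted by $l_0^\circ$, and it almost surely has $D=(s+1)q$ zero residuals.

## 3 Selection of the Tuning Parameter

### 3.1 Two criteria

The criterion of [19, (3.3)] is
$$SIC(\lambda)=\log l_0(\hat\alpha_\lambda)+\frac{\log n}{2n}\,edf(\lambda).\tag{3.1}$$
It measures changes of the loss in units of the average loss. We also consider the unit $w=\tau(1-\tau)/f(0)$, which Koenker and Machado [12] use for likelihood ratio statistics:
$$SIC^*(\lambda)=\frac{l_0(\hat\alpha_\lambda)}{n\hat w}+\frac{\log n}{2n}\,edf(\lambda),\qquad \hat w=\frac{\tau(1-\tau)}{\hat f(0)}.\tag{3.2}$$
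Here $\hat f(0)$ is any consistent estimator of $f(0)$. One choice is $(2nh)^{-1}$ times the number of residuals of $\tilde\alpha$ in $[-h,h]$, with $h=1/\log n$.

Each criterion is minimized over $0<\lambda\le\bar\lambda_n$, where $\bar\lambda_n=\infty$ is allowed. Since the infimum need not be attained, $\hat\lambda$ denotes any point at which the criterion is within $1/n$ of it.

### 3.2 The minimal penalty

Fix $0<\lambda_0<\min_{1\le k\le s}\|\alpha_k\|/a$, and put $\lambda_0=\infty$ if $s=0$. With probability tending to one, the relevant coefficients are unpenalized for all $\lambda\le\lambda_0$. Define the gain and the excess count by
$$\Delta(\lambda)=l_0^\circ-l_0(\hat\alpha_\lambda),\qquad K(\lambda)=edf(\lambda)-D,$$
and let
$$\Gamma_n=\sup\{\Delta(\lambda)/K(\lambda):\ \lambda\le\lambda_0,\ \hat\alpha_\lambda\text{ contains an irrelevant covariate}\}.$$
The denominators are positive by Lemma 6.3. A criterion $l_0+C_n\,edf$ prefers one of these overfitted solutions to the oracle fit exactly when $C_n<\Gamma_n$.

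## 4 Asymptotic Properties

We use the following assumptions.

**(A1)** Each $\alpha_k$ is Hölder of order $r$, where $1<r\le d+1$.

**(A2)** $(U,X^{(1)},\dots,X^{(p)})$ is supported on $[0,1]\times[-M_0,M_0]^p$ and has a continuous, positive density there.

**(A3)** The error has a density $f$ that is positive and Lipschitz near zero.

**(A4)** $b\asymp n^\theta$, where $1/(2r+1)\le\theta<1/3$.

The choice $\theta=1/(2r+1)$ gives the optimal rate of estimation. The simulation models of [19] satisfy (A1)–(A3). Our main result is the following.

**Theorem 4.1** *Under (A1)–(A4),*
$$\frac{\Gamma_n}{\log(n/b)}\longrightarrow\frac{\tau(1-\tau)}{2f(0)}\qquad\text{in probability.}$$
*Moreover, for each $\epsilon>0$, with probability tending to one there is an open interval of values $\lambda\asymp(b/n)^{1/2}$ on which $\hat\alpha_\lambda$ contains exactly one irrelevant covariate, $K(\lambda)=1$, and $\Delta(\lambda)\ge(1-\epsilon)(w/2)\log(n/b)$.*

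The behavior of SIC is governed by the scale-free constant
$$\kappa=\frac{f(0)\,E\rho(e)}{\tau(1-\tau)}.$$

**Theorem 4.2** *Assume (A1)–(A4), $E|e|<\infty$ and $\bar\lambda_n(n/b)^{1/2}\to\infty$. Let $\hat\lambda$ minimize (3.1).*

*(a) If $\kappa>1-\theta$, then with probability tending to one $\hat\alpha_{\hat\lambda}$ contains exactly the relevant covariates.*

*(b) If $\kappa<1-\theta$ and $\bar\lambda_n\le\lambda_0$, then with probability tending to one $\hat\alpha_{\hat\lambda}$ contains an irrelevant covariate.*

For the optimal number of knots, the threshold $1-\theta$ equals $2r/(2r+1)$. The restriction in (b) holds whenever $\bar\lambda_n\to0$, which is the regime of Theorem 4.1 in [19], and it is void when $s=0$. Thus, apart from the boundary case, minimizing SIC over all $\lambda>0$ is consistent for every model if and only if $\kappa>1-\theta$.

**Theorem 4.3** *Assume (A1)–(A4) and $\bar\lambda_n(n/b)^{1/2}\to\infty$. Let $\hat\lambda$ minimize (3.2). Then, with probability tending to one, $\hat\alpha_{\hat\lambda}$ contains exactly the relevant covariates. If also $\bar\lambda_n\le\lambda_0$, it is an oracle fit with probability tending to one, and its $L_2$ error is $O_p((b/n)^{1/2})$.*

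We outline the proof of Theorem 4.1. The observations close to the true quantile are first replaced by a Poisson process. The joint law of a fit and its zero residuals can then be written down, in the spirit of the finite-sample density of Koenker and Bassett [11].

For the upper bound, we count changes of the zero set along the path by a Kac–Rice argument [1]. Each change involves only a few observations, because completely interpolated knot intervals shield the rest of the spline. This is why the constant involves $n/b$ rather than $n$.

For the lower bound, we apply the second moment method to the event that a fit has no excess zero residual. The main step, Lemma 6.8, controls the profile loss even at distances far below the spacing of the residuals in a knot interval.

## 5 Numerical Examples

For normal errors, $\kappa=\varphi(z)^2/\{\tau(1-\tau)\}$, where $\varphi$ is the standard normal density and $z$ its $\tau$th quantile. Enclosing a square in a disc gives $(2\tau-1)^2\le1-e^{-z^2}$. Hence $\kappa\le2/\pi<2/3$, and Theorem 4.2(b) applies at every quantile level and for every $\theta$ in (A4).

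At the median, $\kappa=2f(0)E|e|$. Table 1 lists some values. The normal law and the two mixtures are the errors of Model (I) in [19], and they fall on both sides of the threshold.

**Table 1:** Limiting behavior of SIC when $\bar\lambda_n\le\lambda_0$

| Error | $\tau$ | $\kappa$ | $\theta=1/5$ | $\theta=1/9$ |
|---|---|---|---|---|
| Normal | 0.2 | 0.490 | overfits | overfits |
| Normal | 0.5 | 0.637 | overfits | overfits |
| Logistic | 0.5 | 0.693 | overfits | overfits |
| $t_3$ | 0.5 | 0.811 | consistent | overfits |
| $0.9N(0,1)+0.1N(0,25)$ | 0.5 | 0.820 | consistent | overfits |
| $0.8N(0,1)+0.2N(0,25)$ | 0.5 | 0.963 | consistent | consistent |
| Laplace | 0.5 | 1 | consistent | consistent |

These are limits for the exact minimizer. The values of $\lambda$ that we construct lie in short intervals near the entry point of the first irrelevant covariate, and a coarse grid may miss them. There is thus no conflict with the simulations for $n=200$ and $400$ in [19].

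## 6 Conclusion and Future Work

We found the minimal penalty per zero residual for group SCAD selection in VC quantile regression. It shows that the usual Schwarz criterion can be inconsistent, even for normal errors, and that a change of scale repairs it.

We have not treated the boundary $\kappa=1-\theta$, a data-driven $b$, or a growing $p$. We also make no claim of failure when $s\ge1$ and the search includes values of $\lambda$ that shrink relevant coefficients. The count can then fall below $D$, and the threshold for a particular model may be lower.

## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[2] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

[3] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

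[4] C. de Boor. *A Practical Guide to Splines*. Springer, 1978.

[5] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

[6] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19(23):1–39, 2018.

[7] T. Honda, C.-K. Ing, and W.-Y. Wu. Adaptively weighted group Lasso for semiparametric quantile regression models. *Bernoulli*, 25:3311–3338, 2019.

[8] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

[9] M. O. Kim. Quantile regression with varying coefficients. *Annals of Statistics*, 35:92–108, 2007.

[10] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26:755–770, 1998.

[11] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

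[12] R. Koenker and J. A. F. Machado. Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association*, 94:1296–1310, 1999.

[13] R. Koenker, P. Ng, and S. Portnoy. Quantile smoothing splines. *Biometrika*, 81:673–680, 1994.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] E. R. Lee, H. Noh, and B. U. Park. Model selection via Bayesian information criterion for quantile regression models. *Journal of the American Statistical Association*, 109:216–229, 2014.

[16] Y. Li, Y. Liu, and J. Zhu. Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, 102:255–268, 2007.

[17] Y. Li and J. Zhu. $L_1$-norm quantile regression. *Journal of Computational and Graphical Statistics*, 17:163–185, 2008.

[18] R. Lyons. Determinantal probability: basic properties and conjectures. *Proceedings of the International Congress of Mathematicians*, IV:137–161, 2014.

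[19] H. Noh, K. Chung, and I. Van Keilegom. Variable selection of varying coefficient models in quantile regression. ISBA Discussion Paper 2012/20, Université catholique de Louvain, 2012.

[20] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] Q. Zheng, L. Peng, and X. He. Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics*, 43:2225–2258, 2015.

## Appendix

Put $\ell=\log n$, $T=n/b$ and $f_0=f(0)$. The letters $c,C$ denote positive constants, and "whp" means with probability tending to one. By (A4), $b/\sqrt T=O(n^{-c})$. We write $|\cdot|_j$ for vector norms and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

### Coordinates

Let $B(u)$ be the vector of B-splines, $V=b\int BB^\top$ and $\pi=V^{-1/2}B$. Then $\|\pi^\top x\|=|x|_2/\sqrt b$. The matrix $V$ is banded, with spectrum in $[c,C]$ [4]. Every fixed real power of such a matrix has bounded $\|\cdot\|_\infty$, as its binomial series shows (cf. [5]). Thus passing between $B$ and $\pi$ changes the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms by bounded factors.

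Let $z=\mathbf X\otimes\pi(U)=(z^0,z^1)$, where $z^0\in\mathbb R^D$ belongs to the covariates $0,\dots,s$. We have $|z|_1\le C$, and there is a vector $\mathbf 1$ in the intercept block with $z^\top\mathbf 1=1$.

Take as origin splines within $Cb^{-r}$ of $\alpha_0,\dots,\alpha_s$ in the supremum norm. The fit $\gamma=(\beta,x)$ then has residuals $y_i-z_i^\top\gamma$, where $y_i=e_i+R_i$ and $|R_i|\le C/\sqrt T$. The blocks $x_k$, $k>s$, belong to the irrelevant covariates. Define
$$M=nf_0Ezz^\top,\qquad H=M_{11}-M_{10}M_{00}^{-1}M_{01}.$$
Both have spectrum in $[cT,CT]$. For a vector $G=(G_0,G_1)$, write $\tilde G=G_1-M_{10}M_{00}^{-1}G_0$.

A *ridge problem* is specified by a set $\mathcal A$ of irrelevant covariates and by $\omega\in(0,\infty]^{\mathcal A}$. Its penalty is $\gamma^\top A\gamma/2$, with $A=\mathrm{diag}(0,A_1)$ and $A_1=\mathrm{diag}(\omega_k^{-1}I)$. The other irrelevant coordinates are set to zero, and we keep the same symbols for the restricted vectors and matrices. Put
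$$m(\omega)=\sum_{k\in\mathcal A}\omega_k\operatorname{tr}H_{kk}.$$
After each block is rescaled, $A+M$ is a well-conditioned band matrix in B-spline coordinates. Hence, uniformly in $\omega$,
$$\|M\|_\infty\le CT,\qquad\|(A+M)^{-1}\|_\infty\le C/T.\tag{6.1}$$

The vector $\mu=nE[(\tau-I(y<0))z]$ satisfies
$$|\mu|_\infty\le C\sqrt T,\qquad|\tilde\mu|_2=o(\sqrt n).\tag{6.2}$$
Indeed, $\mu=nf_0E[Rz]+O(1)$ entrywise, which gives the first bound. For the second, fix $k>s$ and let $\eta(u)$ be the coefficient of the regression of $X^{(k)}$ on $\mathbf X^0=(X^{(0)},\dots,X^{(s)})$ given $U=u$. It is continuous by (A2). For any spline $g$, the variable $(X^{(k)}-\eta^\top\mathbf X^0)g$ is orthogonal to $R$ and to $z^0$. Freezing $\eta$ on the support of each B-spline shows that $\eta g$ is within $o(\|g\|)$ of a spline. Therefore $|x_k^\top\tilde\mu_k|\le nT^{-1/2}o(b^{-1/2})|x_k|_2$, as required.

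### A Poisson approximation

Let $\Pi$ be a Poisson process of points $(z,y)$, $y\in\mathbb R$, with intensity $nf_0P(dz)\,dy$, where $P$ is the law of $z$. Independently, let $G^*\sim N(\mu,wM)$, with density $g$. Let $z_{[l]}$ be the value of $z$ at $U=l/b$ and $X^{(1)}=\dots=X^{(p)}=0$. Define
$$G=G^*-\operatorname{frac}(\mathbf 1^\top G^*-n\tau)\,z_{[b]},$$
$$\Lambda(\gamma)=-G^\top\gamma+\sum_{\Pi}\big\{(z^\top\gamma-y)_+-(-y)_+-z^\top\gamma\,I(y<0)\big\}.$$
The rounding in $G$ reflects the fact that a sum of quantile scores lies in $n\tau+\mathbb Z$.

For $\xi\in\mathbb R/\mathbb Z$, we use the measures
$$d_\xi G=\sum_{j\in\mathbb Z}\delta(\mathbf 1^\top G-\xi-j)\,dG,\qquad d_\xi u=\sum_{j\in\mathbb Z}\delta\Big(\sum_iu_i-\xi-j\Big)du.$$
With $\xi=n\tau$, the vector $G$ has density $\bar g(G)=\int_0^1g(G+tz_{[b]})\,dt$ with respect to $d_\xi G$. On a unit cube, $d_\xi u$ is a probability measure under which any proper subset of the coordinates is i.i.d. uniform.

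**Lemma 6.1** *The data can be coupled with $(\Pi,G)$ so that whp, for all $|\gamma|_\infty\le2\ell^2/\sqrt T$, we have $l_0(\gamma)-l_0(0)=\Lambda(\gamma)$ and the two models have the same zero residuals.*

**Proof.** By Knight's identity [10], $l_0(\gamma)-l_0(0)$ has the form of $\Lambda$, with the sample in place of $\Pi$ and $G=\sum_i\psi_iz_i$, where $\psi_i=\tau-I(y_i<0)$. On the cube, only the *near* observations, those with $|y_i|\le\varrho=\ell^3/\sqrt T$, contribute to the sum in $\Lambda$.

Their number is within total variation $O(\varrho)$ of a Poisson variable. Replacing the factor $f(y-R)$ in their intensity by $f_0$ costs a squared Hellinger distance $O(n\varrho^3)=o(1)$. It remains to approximate the law of $G$ given the near observations. Condition also on the number of other observations in each knot interval $I_l$. Whp these numbers are $nP(U\in I_l)(1+O(\varrho))$.

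On $I_l$, the vector $z$ is a linear image of $\zeta=\mathbf X\otimes(1,t,\dots,t^d)$, where $t\in[0,1]$ is the rescaled index. Write $\zeta=(1,\zeta')$, and let $V_l$ be the sum of $\psi_i\zeta_i$ over the other observations in $I_l$.

The coordinates of $\zeta'$ are linearly independent modulo constants. Hence a sum of a fixed number of copies of $\zeta'$ is a polynomial map with a nonzero Jacobian minor. A small negative power of that minor is integrable, and Bézout's theorem bounds the multiplicity of the map. Given the signs, this sum therefore has a density that is bounded in $L^{1+c}$, uniformly in $l$ and $n$.

Consider the characteristic function of $\psi\zeta$, with its first argument in $[-\pi,\pi]$. By the preceding bound, its modulus is at most $1-c$ outside any fixed neighborhood of zero. By the Hausdorff–Young inequality, a fixed power of it has bounded integral. The summands are bounded and have nondegenerate covariance.

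Fourier inversion now gives the local limit theorem for $V_l$, with a lattice first coordinate and uniform standardized error $O(T^{-1/2})$. Integrate this error over a ball of standardized radius $\ell$, and use Hoeffding's inequality outside. Up to total variation $O(\ell^C/\sqrt T)$, we obtain two facts:

1. Adding a bounded vector with integer first coordinate leaves the law of $V_l$ unchanged.
2. Adding an independent uniform $[0,1]$ multiple of a bounded vector with first coordinate one makes $V_l$ normal, with the mean and covariance of $V_l$.

Let $t_1,\dots,t_b$ be independent uniform variables, $c_l=\operatorname{frac}(t_1+\dots+t_l)$ and $c_0=0$. Since the splines are continuous, $c_lz_{[l]}-c_{l-1}z_{[l-1]}-t_lz_{[l]}$ is the image of a vector as in fact 1 for the interval $I_l$. Summing over $l$, the laws of $G+c_bz_{[b]}$, of $G+\sum_lt_lz_{[l]}$ and of a normal vector are within $O(b\ell^C/\sqrt T)=o(1)$ of one another.

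The covariance of this normal vector is $wM(1+O(\varrho))$ in the matrix order. The squared Mahalanobis distance of its conditional mean from $\mu$ is $O_p(b\varrho)$. Thus it can be replaced by $G^*$. Rounding $G+c_bz_{[b]}$ returns $G$. □

We now work with $\Lambda$. For a fit $\gamma$, let $S$ be its set of points with $y_i=z_i^\top\gamma$, let $Z_S=(Z_S^0,Z_S^1)$ have rows $z_i^\top$, and put $K=|S|-D$. Almost surely, for every fit of every ridge problem, the rows of $Z_S$ are independent, since otherwise $y_S$ would lie in a proper subspace. Define
$$N(\gamma)=\sum_{\Pi\setminus S}z\,\{I(y<z^\top\gamma)-I(y<0)\},\qquad\iota=(I(y_i<0))_{i\in S}.$$
A *ridge solution*, that is, a minimizer of $\Lambda(\gamma)+\gamma^\top A\gamma/2$, is characterized by
$$y_S=Z_S\gamma,\qquad G=A\gamma+N(\gamma)+Z_S^\top(u-\iota),\qquad u\in[0,1]^S.\tag{6.3}$$
In the full coordinates, the corresponding subgradient of $\Lambda$ is $(0,-v)$, where $v_k=x_k/\omega_k$ for $k\in\mathcal A$. We call $v$ the score. The solution is *regular* if $Z_S^0$ has rank $D$. It is *typical* if $|\gamma|_\infty\le\ell^2/\sqrt T$ and $|A\gamma|_\infty\le\ell^2\sqrt T$.

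**Lemma 6.2** *For $0<\epsilon\le1/6$ there is a function $\Theta\ge1$ of $\Pi$, each of whose moments is $n^{o(1)}$, such that every subgradient of $\Lambda$ at every $\gamma$ is within $\Theta(1+T|\gamma|_\infty)^{1/2+\epsilon}$ of $M\gamma-G$ in the supremum norm.*

**Proof.** The zero residuals contribute $O(1)$, as there are boundedly many in each knot interval. In B-spline coordinates, each entry of $N(\gamma)-M\gamma$ consists of at most $d+1$ centered Poisson sums, each over one interval.

On an interval, the sets $\{y<z^\top\gamma\}$ form a Vapnik–Chervonenkis class of bounded index. For $T|\gamma|_\infty\le t$, with $t\ge1$, only $O(t)$ points are involved on average. The maximal inequality [20, Theorem 2.14.1] bounds the $L^k$ norm of the supremum by $C_k\sqrt t$. Sum over dyadic $t$ with weights $t^{-1/2-\epsilon}$, and take the maximum over the $b$ intervals. □

**Lemma 6.3** *The following hold whp.*

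*(i) Every ridge solution is typical.*

*(ii) For every $\lambda\le\lambda_0$, the fit $\hat\alpha_\lambda$ contains all relevant covariates. It is a regular ridge solution, with $\mathcal A$ its set of irrelevant covariates, and $K\ge|\mathcal A|$. It is an oracle fit if $\lambda\ge C/\sqrt T$.*

*(iii) Its gain is at most $\min\{(1+o(1))\,w\,m(\omega),\,Cb\}$.*

*(iv) For all ridge solutions with $m(\omega)\le\ell^2$ and all $k>s$, we have $|v-\tilde G|_2\le n^{-c}\sqrt T$ and $|v_k|_2^2=(1+o(1))\,w\operatorname{tr}H_{kk}$. The initial estimator satisfies $|\tilde x-H^{-1}\tilde G|_2\le n^{-c}/\sqrt T$.*

**Proof.** Whp $|G|_\infty\le\ell\sqrt T$, so (i) follows from (6.1) and Lemma 6.2. Eliminating $\beta$ gives
$$|v-\tilde G+Hx|_\infty\le n^{o(1)}T^{1/4}.$$
If $m(\omega)\le\ell^2$, then $|Hx|_\infty\le C\ell^4\sqrt T/b$. Also $|\tilde G_k|_2^2=(1+o_p(1))\,w\operatorname{tr}H_{kk}$, by (6.2) and Chebyshev's inequality. Since the initial estimator has $v=0$, (iv) follows.

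Consider (2.1) with $\Lambda$ in place of $l_0$ and with any weights that vanish for $k\le s$. Its optimality conditions are
$$|v_k|_2\le n\nu_k/(2\sqrt b),\quad\text{with } v_k=\frac{n\nu_k}{2\sqrt b}\frac{x_k}{|x_k|_2}\text{ if }x_k\ne0.\tag{6.4}$$
Thus its minimizers are ridge solutions. They lie in the interior of the cube of Lemma 6.1, so by convexity they are exactly the minimizers for the data. In particular $\|\tilde\alpha_k\|\to\|\alpha_k\|$, so $\nu_k(\lambda)=0$ for $k\le s$ and $\lambda\le\lambda_0$.

Near a given fit, the objective is affine along any direction that changes $\beta$, rescales the nonzero $x_k$ and preserves the zero residuals. At an extreme minimizer no such direction exists. This gives regularity and $K\ge|\mathcal A|$. For $\lambda\ge C/\sqrt T$, the score $v^\circ$ of an oracle fit satisfies (6.4) strictly, which completes (ii).

By convexity, the gain is at most $x^\top v^\circ$, and $x^\top A_1x\le x^\top v^\circ$. The Cauchy–Schwarz inequality then gives $x^\top v^\circ\le\sum_k\omega_k|v_k^\circ|_2^2$. The gain is also at most that of the initial estimator, which is at most $\tilde x^\top v^\circ\le Cb$. □

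For a score $v$, let $\lambda_k(v)$ be the value of $\lambda$ at which the inequality in (6.4) becomes an equality.

**Lemma 6.4** *Whp the numbers $\lambda_k(v)$, $k>s$, are distinct and of order $T^{-1/2}$, and their ordering is the same for all ridge solutions with $m(\omega)\le\ell^2$.*

**Proof.** Put $t_k=2\sqrt b\,|\tilde G^*_k|_2/n$ and $r_k=|(H^{-1}\tilde G^*)_k|_2/\sqrt b$. By (2.1) and Lemma 6.3(iv),
$$\lambda_k(v)=\max\{t_k,\,((a-1)t_k+r_k)/a\}+O(n^{-1/2-c}).$$
For $j\ne k$, the difference of the two maxima is one of four expressions $c_1t_k+c_2r_k-c_3t_j-c_4r_j$, with $c_i\ge0$ and $c_1\ge1/2$. It suffices to show that each of them exceeds $n^{-1/2}/\ell$ in absolute value whp.

Each of the four norms $X$ has $EX^2\asymp1/T$ and $\operatorname{Var}X^2\le C/(bT^2)$. Hence
$$X=\frac{X^2+EX^2}{2\sqrt{EX^2}}+O_p\Big(\frac1{b\sqrt T}\Big).$$
Up to this error, each expression is a constant plus a quadratic form in $\tilde G^*$ with matrix
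$$Q=d_1P_k-d_3P_j+H^{-1}(d_2P_k-d_4P_j)H^{-1}.$$
Here $P_k$ projects on block $k$, $d_i\ge0$ and $d_1\asymp b^{-1}T^{-3/2}$. Now
$$\operatorname{tr}(QHP_k)=d_1\operatorname{tr}H_{kk}+d_2\operatorname{tr}(H^{-1})_{kk}\ge cd_1bT.$$
So $Q$ has Frobenius norm at least $cd_1\sqrt b$, and the form has standard deviation at least $cn^{-1/2}$. The Carbery–Wright inequality [3] states that a quadratic polynomial $W$ of a normal vector satisfies $P(|W|\le\epsilon\sqrt{EW^2})\le C\sqrt\epsilon$. This proves the claim. □

### The law of a ridge solution

Let all $\omega_k$ be finite, and define
$$J_S=\begin{pmatrix}A&Z_S^\top\\-Z_S&0\end{pmatrix},\qquad\mathfrak m(dS)=\sum_{j\ge0}\frac{(nf_0)^j}{j!}P(dz_1)\cdots P(dz_j).$$
For a regular solution, $J_S$ is invertible. The map $(\gamma,u)\mapsto(G,y_S)$ in (6.3) is piecewise affine with Jacobian $\det J_S$, and $\mathbf 1^\top G\equiv\sum_iu_i$ modulo one. The Mecke formula [14, Theorem 4.4] and a change of variables give, for $\chi\ge0$,
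$$E\sum_{\text{regular solutions}}\chi=\int\mathfrak m(dS)\det J_S\int d\gamma\int_{[0,1]^S}d_\xi u\;E[\bar g(G)\chi].\tag{6.5}$$
On the right, the points outside $S$ form an independent copy of $\Pi$, and $(G,y_S)$ is given by (6.3). In particular, $u$ is almost surely interior. By complementary slackness, a regular solution is then the only solution.

Taking Schur complements and applying the Cauchy–Binet formula, we also have, for $t>0$ and $\epsilon\ge0$,
$$\int t^{|S|}\det(J_S+\epsilon I)\,\mathfrak m(dS)=e^{t\epsilon nf_0}\det(A+\epsilon I+tM),\tag{6.6}$$
$$\det(A+tM)=t^D\det M_{00}\,\det(A_1+tH).\tag{6.7}$$
In particular, $\det(Z^0_S)^2\,\mathfrak m(dS)/\det M_{00}$ is a probability measure on sets of $D$ points. Following [6], we call it *volume sampling*.

**Lemma 6.5** *Let $|\gamma|_\infty\le C\ell^2/\sqrt T$ and $|A\gamma|_\infty\le C\ell^2\sqrt T$. There is a function $W_\gamma$ of $\Pi$ with $EW_\gamma^{\ell^2}\le2$ such that, for all vectors $\mathbf e$,*
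$$\frac{\bar g(A\gamma+N(\gamma)+\mathbf e)}{g((A+M)\gamma)}\le W_\gamma\exp\{\ell^3(1+|\mathbf e|_1)/\sqrt T\}.$$
*If $|\mathbf e|_1\le Cb$, the ratio tends to one in probability, uniformly in $\gamma$ and $\mathbf e$.*

**Proof.** Let $\vartheta$ be the gradient of $\log g$ at $(A+M)\gamma$. By (6.1) and (6.2), $|\vartheta|_\infty\le C\ell^2/\sqrt T$. Since $\log g$ is concave, the inequality holds with $W_\gamma=\exp\{\vartheta^\top(N(\gamma)-M\gamma)\}$. The Poisson Laplace functional gives, for $|t|\le\ell^2$,
$$\log EW_\gamma^t\le Ct^2n|\gamma|_\infty|\vartheta|_\infty^2\le \ell^Cb/\sqrt T=o(1).$$
Thus $W_\gamma\to1$ in probability. If $|\mathbf e|_1\le Cb$, the quadratic term of $\log g$ is $O_p((n|\gamma|_\infty+b^2)/T)=o_p(1)$. □

### Large gains require many zero residuals

**Lemma 6.6** *There are $c_1,C_1>0$ such that whp every regular ridge solution with $m(\omega)\ge C_1\ell$ has $K\ge c_1\min\{m(\omega),b\}$.*

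**Proof.** Fix $\mathcal A$ and write $\bar m=\min\{m,b\}$. Replace each $1/\omega_k$ by the nearest point of $\{jn^{-8}:1\le j\le n^{16}\}$, and call the resulting matrix $A'$. Its value $\bar m'$ is at least $\bar m/2$.

Given a typical solution $(\gamma,u)$, form $\gamma'$ by replacing $x_k$ with $n^{-8}v_k$ whenever $1/\omega_k>n^8$. With $J_S$ computed at $A'$, we have $|\gamma'-\gamma|_2\le n^{-7}$ and
$$|J_S(\gamma',u)-\mathbf r|_2\le n^{-6},\qquad\mathbf r=(G-N(\gamma)+Z_S^\top\iota,\,-y_S).$$

Let $\sigma_i$ be the singular values of $J_S$. Cutting along the principal axes, we see that the ellipsoid $\{\mathbf v:|J_S\mathbf v|_2\le n^{-6}\}$ contains an $n^{-2}$-net of size at most
$$\prod_i\max\{1,1/(n\sigma_i)\}\le\det(J_S+n^{-1}I)/\det J_S.$$
This inequality holds because $J_S+J_S^\top$ is positive semidefinite.

For some point $\mathbf v$ of the net, $(\gamma^\circ,u^\circ)=J_S^{-1}\mathbf r+\mathbf v$ is within $2n^{-2}$ of $(\gamma,u)$. For each $\mathbf v$, use $(\gamma^\circ,u^\circ)$ as integration variables in the derivation of (6.5). The variable $u^\circ$ ranges over a set of bounded measure.

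Given $\gamma^\circ$, the vector $N(\gamma)$ has at most $2^j$ possible values, where $j$ counts the points with $|y-z^\top\gamma^\circ|\le Cn^{-2}$. These values are within $Cj$ of $N(\gamma^\circ)$ in $\ell_1$, and $j$ is Poisson with mean $o(1)$. By Lemma 6.5 and the Cauchy–Schwarz inequality, the expected sum of $\bar g(G)$ over these values is at most $Cg((A'+M)\gamma^\circ)$.

Integrate over $\gamma^\circ$, use $I(K\le k)\le2^{k+D-|S|}$, and apply (6.6) and (6.7). The probability of a typical regular solution that is assigned to $A'$ and has $K\le k$ is at most
$$C2^{k+D}\,\frac{\det(A'+n^{-1}I+M/2)}{\det(A'+M)}\le C2^k\,\frac{\det(A_1'+H/2)}{\det(A_1'+H)}\le C2^ke^{-c\bar m'}.$$
Take $k=c\bar m'/2$. For large $C_1$, a union bound over the at most $n^{16p}$ matrices $A'$ finishes the proof. □

**Lemma 6.7** *Fix $\epsilon>0$ and an integer $k_0$. Whp every regular ridge solution with $|\mathcal A|=1$ and $(\frac12+\epsilon)\log T\le m(\omega)\le C_1\ell$ has $K>k_0$.*

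**Proof.** Suppose such a solution has $K\le k_0$. Increase $\omega$, and solve the linear equations (6.3) with $S$ and the residual signs fixed. By Lemma 6.6, this cannot remain a solution with zero set $S$ until $m(\omega)=C_1\ell$. So some $u_i$ reaches $\{0,1\}$, or another residual vanishes. In the second case, add that point to $S$.

In either case we obtain a solution of (6.3) with $|S|=D+k$, $k\le k_0+1$, and $u_i\in\{0,1\}$ for some $i\in S$. We bound the expected number of typical solutions of this kind. Repeat the derivation of (6.5), using the area formula with $\log\omega$ as a variable in place of $u_i$. By Cramer's rule, the Jacobian is $\det J_S\,|\dot u_i|$, where $(\dot\gamma,\dot u)=J_S^{-1}(A\gamma,0)$.

Let the $k$ columns of $O$ be an orthonormal basis of the kernel of $Z_S^{0\top}$, and put $W=O^\top Z^1_SZ_S^{1\top}O$. Elimination gives
$$\det J_S=\omega^{k-q}\det(Z_S^{0\top}Z_S^0)\det W,\qquad\dot u=OW^{-1}O^\top Z_S^1\,x/\omega .$$
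In particular, $\dot u=0$ if $k=0$. If $O$ has $h$ nonzero rows, then $W$ has operator norm at most $Ch$. Therefore
$$\det J_S\,|\dot u|_1\le(Ch)^k\,\ell^2\sqrt T\,\omega^{k-q}\det(Z_S^{0\top}Z_S^0).\tag{6.8}$$

By the Cauchy–Binet formula, the measure $\det(Z_S^{0\top}Z^0_S)\,\mathfrak m(dS)$ on sets of size $D+k$ has mass $\det M_{00}\,(nf_0)^k/k!$. After normalization, it is the law of a volume sample $S_0$ together with $k$ independent points. We show that $Eh^k\le\ell^C$ under this law.

Call a knot interval *saturated* if it contains $(s+1)(d+1)$ points of $S_0$. Volume sampling is a determinantal projection process. Its count in an interval is a sum of independent Bernoulli variables, whose means are the eigenvalues of the restricted kernel [8]. By (A2), exactly $(s+1)(d+1)$ eigenvalues are nonzero, and they are at least $c$. So each interval is saturated with probability at least $c$.

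Determinantal processes with a Hermitian kernel are negatively associated [18]. Hence $j$ given intervals are all unsaturated with probability at most $(1-c)^j$. The longest unsaturated run therefore has $k$th moment $O(\ell^k)$.

The kernel of $Z_S^{0\top}$ is spanned by the $k$ relations that express an added row through the rows of $S_0$. The coefficient of $j\in S_0$ is the value, at the added point, of the Lagrange function of $j$. This is the fit in the oracle model that equals one at $j$ and zero on the rest of $S_0$.

That function vanishes identically on a saturated interval that does not contain $j$. Setting it to zero beyond this interval gives another spline fit with the same values on $S_0$. By uniqueness, it was already zero there. Thus each relation is confined between the nearest saturated intervals, and $Eh^k\le\ell^C$.

Since $n\omega\le C\ell$, it follows from (6.7), (6.8) and Lemma 6.5 that the expected number is at most
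$$\ell^C\sqrt T\,\max_\omega\det(I+\omega H)^{-1}.$$
Here $\log\det(I+\omega H)=m(\omega)+O(\ell^2/b)$, so the bound is $O(\ell^CT^{-\epsilon})$. □

### A large gain without excess zero residuals

Fix one irrelevant covariate and discard the others. An *environment* with law $P_\xi$ consists of two independent parts:

- a volume sample $S$, placed at $y=0$, with marks $u$ drawn from $d_\xi u$;
- a copy of $\Pi$, with marks $u=I(y<0)$.

Its profile loss is
$$F(h)=\min_\beta\sum\big\{(z^\top\gamma-y)_+-(-y)_+-u\,z^\top\gamma\big\},\qquad\gamma=(\beta,h).$$
This function is convex, nonnegative and piecewise linear, with $F(0)=0$. Put $\Phi(h)=F(h)-h^\top Hh/2$. Below, $\mathsf Z$ is an independent standard normal vector in $\mathbb R^q$.

**Lemma 6.8** *The following hold uniformly in $\xi$.*

*(i) For fixed $h$, the function $F$ is almost surely differentiable at $h$, and $F(h+\cdot)-F(h)-\langle\nabla F(h),\cdot\rangle$ has the law of $F$.*

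*(ii) If $|h|_\infty\le\sigma$ and $n^{-2}\le\sigma\le\sqrt n$, then $E|\nabla\Phi(h)|_2^2\le n^{1+o(1)}\sigma$. The same holds for an independent normal vector $h$ whose coordinates have means and standard deviations $O(\sigma)$.*

*(iii) If $n^{-2}\le\sigma\le1/b$, then $E\Phi(\sigma\mathsf Z)^2\le n^{1+o(1)}\sigma^3$.*

**Proof.** (i) Let $Q_\xi$ be the product of the law of $\Pi$ and the infinite measure $d_\xi G_0$. Let $\beta(h)$ minimize $\Lambda(\cdot,h)$. An extreme minimizer exists by Lemma 6.2, and it is regular.

Apply (6.5) with $\mathcal A$ empty and with $\bar g$ replaced by one. It shows that $\beta(0)$ is almost everywhere unique. It also shows that $\beta(0)$ and the environment of residuals and marks seen from it have joint measure $\det M_{00}\cdot\mathrm{Leb}\otimes P_\xi$.

Moving the origin to $(0,h)$ preserves $Q_\xi$, so the same is true at $h$. Both $\beta(h)-\beta(0)$ and the environment at $h$ are functions of the environment at $0$. Restrict to the set where $\beta(h)$ lies in a unit cube, and integrate out $\beta(0)$. It follows that under $P_\xi$ the environment at $h$ again has law $P_\xi$. Its marks are uniquely determined, which gives differentiability.

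(ii) Eliminating $\beta$ in Lemma 6.2 shows that the minimizer $\gamma$ at $h$ satisfies
$$T|\gamma|_\infty\le C(T|h|_\infty+\Theta^3),\qquad|\nabla\Phi(h)|_\infty\le C\Theta^3(1+T|h|_\infty)^{1/2+\epsilon}.\tag{6.9}$$
Since $\epsilon$ is arbitrary, this proves (ii) for $\sigma\ge1/T$. By (i), $E\nabla F(jh)=jE\nabla F(h)$ for positive integers $j$. Letting $j\to\infty$ in (6.9) gives $E\nabla F(h)=Hh$.

Now let $\sigma<1/T$, and let $u'$ be the marks at $h$. We have $\sum(u_i'-u_i)z_i=(0,\nabla F(h))$. Moreover $(u_i'-u_i)z_i^\top\gamma\ge|u_i'-u_i||y_i|$ for every point. Splitting at $|y_i|=\sigma$ gives
$$E_\xi\sum_{i\notin S}|u_i'-u_i|\le2nf_0\sigma+\sigma^{-1}h^\top Hh\le Cn\sigma.\tag{6.10}$$

To include the points of $S$, we vary $\xi$. Add a point $(z,y)$ to an environment. Let $t(y)$ be minus the derivative in $y$ of the minimum of the old loss at $0$ under the constraint $z^\top\gamma=y$. Define $t'(y)$ in the same way at $h$, and write $[t]$ for the projection of $t$ on $[0,1]$.

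If $(z^\top\gamma-y)_+-\eta z^\top\gamma$ is added to the loss, the new point receives the marks $[t+\eta]$ and $[t'+\eta]$. The linear term carries $Q_\xi$ to $Q_{\xi+\eta}$. Apply the Mecke formula under $Q_{\xi+\eta}$, and integrate out the minimizer as in (i). For $\chi\ge0$, this gives
$$E_{\xi+\eta}\sum_i\chi(u_i,u_i')=nf_0\,E_\xi\iint\chi([t+\eta],[t'+\eta])\,P(dz)\,dy.$$
For all real $t,t'$,
$$([t]-[t'])^2\le2\int_{-1}^1\big|[t+\eta]-[t'+\eta]\big|\,I(t+\eta\notin(0,1))\,d\eta .$$
Indeed, if $[t]<[t']$, it suffices to integrate over $-[t']\le\eta\le-[t]$, and the other case is symmetric. Combining the last two displays with (6.10), we obtain $E_\xi|u'-u|_2^2\le Cn\sigma$.

By (6.9), a mark can change only if $|y_i|\le C\Theta^3/T$. Except with probability smaller than any power of $n$, each knot interval contains at most $n^\epsilon$ such points. In that case $|\nabla F(h)|_2^2\le Cn^\epsilon|u'-u|_2^2$. The exceptional event is negligible by (6.9). Since $|Hh|_2^2\le Cn\sigma$, this proves (ii) for fixed $h$. For normal $h$, truncate at $|h|_\infty=\ell\sigma$ and use (6.9) for the tail.

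(iii) By the Gaussian Poincaré inequality and (ii), the variance of $\Phi(\sigma\mathsf Z)$ given the environment has mean at most $n^{1+o(1)}\sigma^3$. It remains to bound its conditional mean. Put
$$\Psi_t(x)=E_{\mathsf Z}\Phi(x+\sqrt t\,\mathsf Z)-\Phi(x).$$
By (i), the law of $\nabla\Psi_t(x)$ does not depend on $x$. By (ii), $E|\nabla\Psi_t(0)|_2^2\le n^{1+o(1)}\sqrt t$. Integrating along a segment for fixed $\mathsf Z$, and then averaging over $\mathsf Z$, gives
$$E\{\Psi_t(\sqrt t\,\mathsf Z)-\Psi_t(0)\}^2\le t\,E|\nabla\Psi_t(0)|_2^2.$$
Since $\Psi_{2t}(0)=\Psi_t(0)+E_{\mathsf Z}\Psi_t(\sqrt t\,\mathsf Z)$, we get
$$\big\|\Psi_{2t}(0)/(2t)-\Psi_t(0)/t\big\|_{L^2}\le n^{1/2+o(1)}t^{-1/4}.$$
Sum over $t=2^j\sigma^2$ until $t\in[1,2)$. At that scale, (ii) directly gives $\|\Psi_t(0)\|_{L^2}\le n^{1/2+o(1)}\sqrt b$. As $b\le1/\sigma$, we conclude that $\|\Psi_{\sigma^2}(0)\|_{L^2}\le n^{1/2+o(1)}\sigma^{3/2}$. □

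**Lemma 6.9** *Fix $0<\epsilon<1/4$. Whp there is an $\omega$ with $m(\omega)=(\frac12-2\epsilon)\log T+o(1)$ whose ridge solution is regular and has $K=0$.*

**Proof.** Put $m=(\frac12-2\epsilon)\log T$ and $\omega_*=m/\operatorname{tr}H$, so that $n\omega_*\asymp\ell$. Let
$$\omega_j=\omega_*(1+j/\sqrt T),\qquad1\le j\le L=\lfloor T^{1/2-\epsilon}\rfloor.$$
Let $E_j$ be the event that the solution at $\omega_j$ is regular and typical, with $K=0$. For such a solution, $\det J_S=\omega_j^{-q}\det(Z_S^0)^2$. By (6.5), (6.7) and Lemma 6.5,
$$P(E_j)=\frac{1+o(1)}{\det(I+\omega_jH)}=(1+o(1))e^{-m}.\tag{6.11}$$

Fix $i<j$. Apply (6.5) at $\omega_i$ to $E_i\cap E_j$, and remove the factor $W_\gamma$ of Lemma 6.5 by Hölder's inequality with exponent $\ell^2$. In the remaining integral, the environment has law $P_\xi$ and is independent of $\gamma$, and $(A+M)\gamma\sim N(\mu,wM)$. Thus the score $v$ is normal, with $(I+\omega_iH)v\sim N(\tilde\mu,wH)$.

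On $E_j$, the difference $h$ of the two values of $x$ is a point of differentiability of $F$, and $h+\omega_j\nabla F(h)=(\omega_j-\omega_i)v$. Let $\mathcal V$ be the image of all points of differentiability under $h\mapsto h+\omega_j\nabla F(h)$. We have shown that
$$P(E_i\cap E_j)\le(1+o(1))e^{-m}\big\{P((\omega_j-\omega_i)v\in\mathcal V)+n^{-2}\big\}.\tag{6.12}$$

The covariance of $v$ is at least $cTI$. We may therefore write $(\omega_j-\omega_i)v=h_0+\sigma\mathsf Z$, with independent normal terms and $\sigma=c(j-i)\omega_*$. Put $h_1=(I+\omega_jH)^{-1}h_0$ and $h_0'=h_1+\omega_j\nabla F(h_1)$. Then $h_0'-h_0=\omega_j\nabla\Phi(h_1)$, and Lemma 6.8(ii) gives
$$E|h_0'-h_0|_2^2/\sigma^2\le n^{o(1)}/(j-i).$$

The square roots of the densities of $N(h_0,\sigma^2I)$ and $N(h_0',\sigma^2I)$ are at $L^2$ distance at most $|h_0'-h_0|_2/(2\sigma)$. Also $P(h_0'+\sigma\mathsf Z\in\mathcal V)=P(\sigma\mathsf Z\in\mathcal V)$, by Lemma 6.8(i). Hence
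$$P(h_0+\sigma\mathsf Z\in\mathcal V)^{1/2}\le P(\sigma\mathsf Z\in\mathcal V)^{1/2}+n^{o(1)}(j-i)^{-1/2}.\tag{6.13}$$

The map defining $\mathcal V$ is a translation on each linear piece of $F$. A change of variables therefore gives
$$P(\sigma\mathsf Z\in\mathcal V)\le E\exp(-\omega_jX/\sigma^2),\qquad X=\langle\sigma\mathsf Z,\nabla F(\sigma\mathsf Z)\rangle\ge0.$$
Let $\eta=\ell^{-2}$. By convexity,
$$X\ge\frac{F(\sigma\mathsf Z)-F((1-\eta)\sigma\mathsf Z)}\eta=\Big(1-\frac\eta2\Big)\sigma^2\mathsf Z^\top H\mathsf Z+\frac{\Phi(\sigma\mathsf Z)-\Phi((1-\eta)\sigma\mathsf Z)}\eta .$$

We have $\mathsf Z^\top H\mathsf Z\ge(1-\eta)\operatorname{tr}H$, except with probability $e^{-n^c}$. By Lemma 6.8(iii), both values of $|\Phi|$ are at most $\eta^2\sigma^2\operatorname{tr}H$, except with probability $n^{o(1)}/(n\sigma)$. Outside these events, $\omega_jX/\sigma^2\ge m-o(1)$. Together with (6.12) and (6.13), this yields
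$$P(E_i\cap E_j)\le(1+o(1))\,e^{-m}\big\{e^{-m/2}+n^{o(1)}(j-i)^{-1/2}\big\}^2 .$$
Since $Le^{-m}\sim T^\epsilon$, the sum over $i\ne j$ is at most $(1+o(1))(Le^{-m})^2$. By (6.11) and Chebyshev's inequality, some $E_j$ occurs whp. □

### Proofs of the theorems

**Proof of Theorem 4.1.** For the upper bound, consider an overfitted $\hat\alpha_\lambda$ with $\lambda\le\lambda_0$, and apply Lemma 6.3. If $m(\omega)\ge C_1\ell$, then $\Delta/K\le C$ by Lemma 6.6.

Otherwise $|\mathcal A|=1$ by Lemma 6.4, because $\lambda=\lambda_k(v)$ for every $k\in\mathcal A$. If $m(\omega)\le(\frac12+\epsilon)\log T$, then $K\ge1$ gives
$$\Delta/K\le(\tfrac12+\epsilon+o(1))\,w\log T.$$
In the remaining case, Lemma 6.7 gives $\Delta/K\le2wC_1\ell/k_0$, which is smaller when $k_0$ is large. Thus $\Gamma_n\le(\frac12+2\epsilon)w\log T$ whp.

For the lower bound, apply Lemma 6.9 to each irrelevant covariate. Take the solution that belongs to the covariate $k$ with the largest $\lambda_k$ in Lemma 6.4, and put $\lambda_*=\lambda_k(v)\asymp T^{-1/2}$. This solution satisfies (6.4) at $\lambda_*$, strictly for the other irrelevant covariates. So it minimizes (2.1) at $\lambda_*$.

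In terms of the data, $v=\sum_i\psi_iz_i^1$. Because the solution is regular with $K=0$, the vector $\psi$ is a vertex of the polytope
$$\Big\{\psi\in[\tau-1,\tau]^n:\sum_i\psi_iz_i^0=0\Big\}.$$
By duality, every minimizer at $\lambda_*$ satisfies (6.4) with this same $v$. It therefore has $x_j=0$ for $j\ne k$, and $x_k$ proportional to $v_k$.

All these minimizers lie in one of finitely many $(D+1)$-dimensional spaces, which depend only on the design. Since the errors have a density, none of them has more than $D+1$ zero residuals. By compactness, the same is true of all minimizers for $\lambda$ near $\lambda_*$.

Let $\lambda\uparrow\lambda_*$, and let $x'$ belong to a minimizer at $\lambda$. Adding the two optimality inequalities gives
$$\sum_{j>s}\{\nu_j(\lambda_*)-\nu_j(\lambda)\}(|x_j'|_2-|x_j|_2)\ge0.$$
Each difference of weights is of exact order $\lambda_*-\lambda$, and $x_j'\to0$ for $j\ne k$. Hence $\liminf|x_k'|_2\ge|x_k|_2$.

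Comparison with the oracle fit in (2.1) shows that $\Delta(\lambda)\ge n\nu_k(\lambda)|x_k'|_2/(2\sqrt b)$. By Lemma 6.3(iv),
$$\liminf_{\lambda\uparrow\lambda_*}\Delta(\lambda)\ge\omega|v_k|_2^2=(\tfrac12-2\epsilon+o(1))\,w\log T.$$
On an interval to the left of $\lambda_*$, we also have $1\le|\mathcal A|\le K\le1$. Since $\epsilon$ is arbitrary, the theorem follows. □

**Proof of Theorems 4.2 and 4.3.** By Lemma 6.3, the search range contains an oracle fit whp. The initial estimator has uniform error $O_p(\ell^2/\sqrt T)$, so the estimator $\hat f(0)$ of Section 3.1 is consistent. If $E|e|<\infty$, then $l_0^\circ/n\to E\rho(e)=\kappa w$ in probability.

Consider first $\lambda\le\lambda_0$. A fit that is not overfitted is an oracle fit. Since $\Delta\le Cb=o(n)$, the value of SIC at an overfitted solution, minus its value at an oracle fit, is
$$\frac Kn\Big\{\frac{\log n}2-(1+o_p(1))\frac{\Delta}{\kappa wK}\Big\},$$
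uniformly in $\lambda$. For $SIC^*$, the same formula holds with $\kappa$ replaced by one.

By Theorem 4.1, the infimum of the expression in braces is $\frac12\{1-(1-\theta)/\kappa+o_p(1)\}\log n$. It is approached at values $\lambda\asymp T^{-1/2}$, which lie in the search range. This proves all the selection statements when $\bar\lambda_n\le\lambda_0$. The rate of the oracle fit follows from Lemma 6.2, which gives $|\beta|_2=O_p(\sqrt n/T)$.

It remains to treat $\hat\lambda>\lambda_0$. Comparison with the oracle fit gives $l_0(\hat\alpha_{\hat\lambda})\le l_0^\circ+O_p(b\ell)$. On the sphere $|\gamma|_2=1/\ell$, the mean of $l_0(\gamma)-l_0(0)$ is at least $cT/\ell^2-C\sqrt n$. Its uniform fluctuation is $O_p(\sqrt n)$, by symmetrization and contraction. Convexity therefore gives $|\hat\gamma|_2\le1/\ell$ whp. So the fit is uniformly consistent, and it contains all relevant covariates.

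Its quantile scores then differ from $\tau-I(e_i<0)$ for only $o_p(n)$ observations. The design matrix has operator norm $O_p(\sqrt T)$, so
$$|v_k|_2=O_p(\sqrt n)+o_p(\sqrt{nT})=o_p(n/\sqrt b).$$
For $k>s$ we have $\nu_k(\hat\lambda)=\hat\lambda>\lambda_0$ whp. The inequality in (6.4) is thus strict, and $x_k=0$. □
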